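\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reversibility and Renewal at the Non-Quadratic Blocks Characterize the Convergent Orders of Multi-Block Peaceman-Rachford Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the direct extension of the semi-proximal strictly contractive Peaceman-Rachford splitting method to $n$ blocks, in which the multiplier is updated after every block. Direct multi-block methods can diverge. The known ways to repair them by changing the update order (double sweeps, random permutations, independent sampling) have unrelated proofs and tolerate different numbers of non-quadratic blocks. We give one criterion for stationary ergodic orders and any nonempty set of non-quadratic blocks. The order must have the same law when read backwards, and its past and future must be independent at each visit to a non-quadratic block. If both conditions hold and runs of quadratic updates have bounded length, the method converges almost surely at an $O(1/t)$ ergodic rate, for all relaxation factors below a threshold that does not depend on the problem. With stochastic subgradients the rate is $O(1/\sqrt t)$. If either condition fails, then for all but finitely many relaxation factors the iterates tend to infinity, with probability arbitrarily close to one, on a differentiable convex problem with at most one non-quadratic block.
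\end{abstract}

\section{Introduction}

This paper is about convex programs in which $n\ge2$ blocks of variables are tied together by a linear constraint:
\begin{equation}\label{eq:prob}
\min_{x=(x_1,\dots,x_n)}\ \theta(x):=\tfrac12x^TH_0x+h_0^Tx+\sum_{j\in\N}\theta_j(x_j)
\quad\text{s.t.}\quad Ax:=\sum_{i=1}^nA_ix_i=b .
\end{equation}
Here $H_0\succeq0$, $\N\subseteq\{1,\dots,n\}$, and each $\theta_j$ is closed, proper and convex. We call \eqref{eq:prob} a problem \emph{of type $\N$}. The blocks in $\N$ carry sparsity penalties, constraints or general losses. The remaining blocks, which form the set $\Q$, are called quadratic.

For $n=2$ the standard solvers are ADMM and the Strictly Contractive Peaceman-Rachford Splitting Method (SCPRSM) \cite{HLWY}. The latter has a semi-proximal-based version, SPB-SCPRSM \cite{GJH}. Na and Hsieh \cite{NH} combined SPB-SCPRSM with stochastic subgradients, and they closed their paper by asking for an extension to $n$ functions.

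For $n\ge3$ one has to choose the order in which the blocks are visited, and the choice matters. Cyclic ADMM can diverge \cite{CHYY}. Randomly permuted ADMM converges in expectation on quadratic problems \cite{SLY,CLLY}. Symmetric Gauss-Seidel sweeps allow two non-quadratic blocks \cite{STY,LST}. Independent uniform sampling allows any number \cite{GXZ}. Each of these results treats one order by a method made for that order. They leave the general question open: \emph{given $\N$, which orders work for all problems of type $\N$?}

We answer this question for the Peaceman-Rachford scheme. The results are the following.
\begin{enumerate}
\item \emph{Two necessary conditions.} If $\N\ne\emptyset$, a stationary ergodic order must be reversible in law and must renew at every block of $\N$ (Definition~\ref{def:order}). No Markov structure, mixing rate or bound on waiting times is assumed. Any dependence between past and future at one non-quadratic block, however weak or remote, can be turned into divergence.
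\item \emph{The same conditions are sufficient}, provided that runs of quadratic updates have bounded length. The order may have memory at the quadratic blocks. The admissible relaxation factor depends on the order alone. No strong convexity, error bound, correction step or large proximal term is needed.
\item \emph{Rates.} These orders give an $O(1/t)$ ergodic rate with exact subproblems and $O(1/\sqrt t)$ with stochastic subgradients. This provides the $n$-block extension asked for in \cite{NH}, with equal relaxation factors.
\item \emph{Consequences.} The only periodic orders that work are palindromes whose non-quadratic blocks sit at the two turning points. So the structure used in \cite{STY,LST} is forced. The criterion also produces new convergent methods, in which nonsmooth blocks are mixed with randomly permuted sweeps.
\end{enumerate}

Section~\ref{sec:bg} fixes the setting and reviews earlier work. Section~\ref{sec:alg} states the algorithm, and Section~\ref{sec:conv} the lemmas and theorems. Section~\ref{sec:ex} applies the criterion to concrete orders, and Section~\ref{sec:sum} lists what remains open. The proofs are in the appendix.

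\section{Background}\label{sec:bg}

\subsection{Stochastic Setting}\label{sec:setting}

There are two independent sources of randomness. The first is the choice of blocks.

\begin{defn}\label{def:order}
An \emph{order} is a stationary ergodic sequence $(i_t)_{t\in\mathbb Z}$ in $\{1,\dots,n\}$ in which every block occurs and $i_{t+1}\neq i_t$. It is \emph{reversible} if $(i_{-t})$ has the same law as $(i_t)$. It \emph{renews at $j$} if $(i_t)_{t<0}$ and $(i_t)_{t>0}$ are independent conditionally on $i_0=j$.
\end{defn}

Periodic sequences and concatenations of independent sweeps are made stationary by choosing the starting phase at random.

The second source, which is optional, is sampling of the objective. We call $j\in\N$ a \emph{sampled block} if $\theta_j=f_j+\phi_j$, where $\phi_j$ is closed, proper and convex, and $f_j$ is a finite convex function known only through an oracle. At $x_j\in\operatorname{dom}\theta_j$ the oracle uses a fresh sample to return $G$ with $\E G\in\partial f_j(x_j)$ and $\E\|G\|^2\le N^2$. When no block is sampled we speak of the \emph{exact} method and put $N=0$.

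\subsection{Related Batch Algorithms}

The methods discussed here work with the augmented Lagrangian
\[
L_\beta(x,\lambda)=\theta(x)-\ip{\lambda}{Ax-b}+\tfrac\beta2\|Ax-b\|^2,\qquad\beta>0 .
\]
SCPRSM \cite{HLWY} minimizes it alternately in two blocks and follows each minimization by a multiplier step of length $\alpha\beta$, with $0<\alpha<1$. Bertsekas \cite{Ber} studied multiplier steps after each of $n$ blocks. He obtained convergence when the dual function is strongly concave and has smooth components.

Chen, He, Ye and Yuan \cite{CHYY} showed that cyclic three-block ADMM can diverge; see \cite{XW} for a recent counterexample with more structure. Hong and Luo \cite{HL} restore convergence under an error bound, using a dual step that depends on the problem. Sun, Toh and Yang \cite{STY} and Li, Sun and Toh \cite{LST} sweep the quadratic blocks forwards and backwards, which reduces the method to a two-block semi-proximal ADMM. Other convergent schemes change the subproblems or add variables \cite{DLPY,CLL}. We keep the plain block minimizations.

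\subsection{Related Stochastic Algorithms}

Stochastic ADMM \cite{OHTG} and Stochastic SPB-SCPRSM \cite{NH} linearize a sampled loss and reach the rate $O(1/\sqrt t)$ for two blocks. Sun, Luo and Ye \cite{SLY} proved that randomly permuted ADMM converges in expectation on nonsingular linear systems, and \cite{CLLY} extended this to quadratic objectives. Their proofs use the fact that averaging a sweep with its reverse gives a symmetric matrix. We use the same fact in Lemma~\ref{lem:cell}. Gao, Xu and Zhang \cite{GXZ} proved $O(1/t)$ and $O(1/\sqrt t)$ rates for general convex blocks under independent uniform sampling. Random-walk orders were used for consensus problems in \cite{Walk}. We know of no published criterion that covers general orders.

Several classical ideas enter our proofs. Correcting a Lyapunov function by a Poisson equation, and averaging over windows, are standard in stochastic approximation \cite{KY}. That time reversal makes a response matrix symmetric is Onsager's principle \cite{Ons}. The instability in Lemma~\ref{lem:div} is, in one of its two cases, a parametric resonance.

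\subsection{Notations}\label{sec:not}

We write $z=(x,\lambda)$ and regard $\lambda$ as block $0$. Given semi-proximal matrices $S_i\succeq0$, put
\[
H=H_0+\beta A^TA,\qquad R_i=H_{ii}+S_i,\qquad \|z\|_R^2=\sum_{i=1}^n x_i^TR_ix_i+\|\lambda\|^2/\beta .
\]
A KKT point $z^*=(x^*,\lambda^*)$ is a point with $Ax^*=b$ for which $p^*=A^T\lambda^*-H_0x^*-h_0$ satisfies $p_j^*\in\partial\theta_j(x_j^*)$ for $j\in\N$ and $p^*_i=0$ for $i\in\Q$. It defines the nonnegative convex functions
\[
g_j(x_j)=\theta_j(x_j)-\theta_j(x_j^*)-\ip{p_j^*}{x_j-x_j^*},\qquad g(x)=\sum_{j\in\N}g_j(x_j),
\]
\[
\operatorname{gap}(x)=\theta(x)-\theta(x^*)-\ip{\lambda^*}{Ax-b}=g(x)+\tfrac12\|x-x^*\|_{H_0}^2 .
\]

\section{Multi-Block Semi-Proximal-Based SCPRSM}\label{sec:alg}

The method is built from $n+1$ operations, each of which changes one block of $z$:
\begin{align*}
\text{operation } i\ge1:&\quad x_i\leftarrow\arg\min_{y}\ L_\beta(x_1,\dots,x_{i-1},y,x_{i+1},\dots,x_n,\lambda)+\tfrac12\|y-x_i\|_{S_i}^2,\\
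\text{operation } 0:&\quad \lambda\leftarrow\lambda-\alpha\beta(Ax-b).
\end{align*}
For a sampled block, $f_j(y)$ is replaced by $\ip{G}{y}$ with $G$ drawn at the current $x_j$, and $S_j$ contains an additional term $I/\eta$. This is the approximation of \cite{OHTG,NH}, with a constant step size $\eta$.

\begin{algorithm}[h]
\caption{Multi-block SPB-SCPRSM in the order $(i_t)$}\label{alg:main}
\begin{algorithmic}
\STATE Choose an initial point $z^0=(x^0,\lambda^0)$.
\FOR{$t=1,2,\ldots$}
\STATE Apply operation $i_t$, then operation $0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our convergence proof also allows other placements of the multiplier steps. A \emph{schedule} is an irreducible Markov chain $(s_t)$ on a finite set, together with labels $i(s)\in\{0,\dots,n\}$, every label being used. Step $t$ applies operation $i(s_t)$ and produces $z^t$. The initial state is arbitrary.

\begin{defn}
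A schedule is \emph{$\N$-balanced} if its stationary label sequence is reversible in law, and each $j\in\N$ is the label of exactly one state, denoted by $s^{(j)}$.
\end{defn}

The hidden chain $(s_t)$ need not be reversible, and the label sequence need not be Markov.

\section{Convergence Analysis}\label{sec:conv}

\noindent{\bf Assumptions. } All problems below, including the counterexamples, satisfy:
\begin{enumerate}
\item A KKT point exists, and $\theta(x^0)<\infty$.
\item $R_i\succ0$ for every $i$, so that each subproblem has a unique solution.
\end{enumerate}

\noindent{\bf Proof Sketch. } There are four lemmas. The first two give sufficiency. Reversibility yields a symmetric matrix $M$, from which we build a metric for the iterates. Renewal makes the same $M$ work for all functions $\theta_j$.

In these two lemmas we use the \emph{normalized coordinates} $R_i^{1/2}(x_i-x_i^*)$ and $(\lambda-\lambda^*)/\sqrt\beta$, and we keep the same letters. Then $z^*=0$, $\beta=1$, $R_i=I$, $H_{ii}\preceq I$ and $A^TA\preceq H\preceq nI$. Moreover
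\[
L_\beta(z)-\theta(x^*)=\tfrac12\ip{z}{\HH z}+g(x),\qquad \HH=\begin{pmatrix}H&-A^T\\-A&0\end{pmatrix}.
\]
Let $E_i$ be the projector onto block $i$. Put $T_i=E_i$ for $i\ge1$ and $T_0=-\alpha E_0$. By its optimality condition, operation $i$ is
\begin{equation}\label{eq:step}
z^+=z+\Delta,\qquad \Delta=-T_i(\HH z+p).
\end{equation}
Here $p=0$ if $i\notin\N$, and $p\in\partial g_i(x_i^+)$ if $i\in\N$ is not sampled.

Let $P$ be the transition operator of a schedule, $\E_\mu$ the average under its stationary law, and $\pi_i$ the stationary frequency of label $i$. The letter $C$ denotes constants that depend only on the schedule, and $C_\alpha$ may also depend on $\alpha$.

\begin{lem}\label{lem:cell}
Let the schedule be $\N$-balanced and $0<\alpha\le1/C$. For each vector $\vartheta=(\vartheta_x,\vartheta_\lambda)$, the system
\begin{equation}\label{eq:cell}
\chi=P(\chi-d)+\vartheta,\qquad d(s)=T_{i(s)}\big(\HH\chi(s)+m\big),\qquad \E_\mu\chi=0
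\end{equation}
has a unique solution $\chi(s)=\Xi(s)\vartheta$, $m=M\vartheta$. It has the following properties.
\begin{enumerate}
\item[(a)] $\|\Xi(s)\|\le C$, $M=M^T$, and $\frac14I\preceq M_{xx}\preceq CI$.
\item[(b)] For $j\in\N$ we have $d(s^{(j)})=E_j\vartheta/\pi_j$ and $\chi_j(s)=k_j(s)\vartheta_j$, where the scalars $k_j(s)$ depend only on the schedule.
\item[(c)] $m_\lambda=-\vartheta_\lambda/(\alpha\pi_0)+A(\bar\Xi\vartheta)_x$, where $\bar\Xi=\E_\mu[\Xi(s)\mid i(s)=0]$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:lyap}
Let the schedule be $\N$-balanced. There is $\alpha_0>0$, depending only on the schedule, such that for $0<\alpha\le\alpha_0$ there is a function $V(s,z)=\mathcal V_s(z)+\sum_{j\in\N}c_j(s)g_j(x_j)$ with
\[
\E_tV(s_{t+1},z^{t+1})\le V(s_t,z^t)-g(x^t)-\tfrac12\|x^t\|_H^2-\E_t\|x^{t+1}-x^t\|^2+C\eta N^2 .
\]
Here $\E_t$ is conditional expectation given the first $t$ steps, and $0\le c_j(s)\le C$. The $\mathcal V_s$ are quadratic forms that do not depend on the choice of $z^*$, and $\frac1{16}\|z\|^2\le\mathcal V_s(z)\le C_\alpha\|z\|^2$.
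\end{lem}

The other two lemmas give necessity. We attach two numbers to each finite word. Together these numbers detect every failure of reversibility or renewal, and a nonzero number can be converted into a divergent problem.

Fix an order, a block $j$ and $\alpha\in[0,1)$. We use the following operators on sequences indexed by $t\in\mathbb Z$. The delay is $(\zeta f)_t=f_{t-1}$. The operator $D_i$ multiplies by $\mathbf 1\{i_t=i\}$. At a visit to $j$, $\sigma f$ is the value of $f$ at the previous visit to $j$, and at other times it is $0$. Finally,
\begin{equation}\label{eq:Y}
Y=\frac{(1-\zeta)^2}{1-(1-\alpha)\zeta}=1-(1+\alpha)\zeta+\alpha^2\sum_{k\ge0}(1-\alpha)^k\zeta^{k+2}.
\end{equation}
Since $D_i\zeta D_i=0$, we have $\|D_iYD_i-D_i\|\le\alpha<1$ on $\ell^\infty$.

A \emph{marked word at $j$} is a word $W=(W_0,\dots,W_L)$ whose consecutive letters differ, with a position $0<o<L$ such that $W_0=W_o=W_L=j$. Let $\bar W$ be its reverse. Put
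\[
Y_{m,m'}=D_{W_m}YD_{W_{m'}},\qquad Z_m=\big(Y_{m,m}+\mathbf 1\{m=o\}\,\tau(D_j-\sigma)\big)^{-1},
\]
where $\tau$ is a small real parameter and the inverse is taken on the range of $D_{W_m}$. Define
\[
b_W(\tau)=\E\Big[\big(Y_{L,L-1}(-Z_{L-1}Y_{L-1,L-2})\cdots(-Z_1Y_{1,0})\mathbf 1\big)_0\ \Big|\ i_0=j\Big].
\]
The two \emph{defects} of $W$ are $b_W(0)-b_{\bar W}(0)$ and $b_W'(0)$.

\begin{lem}\label{lem:word}
Suppose that the order is not reversible, or that it does not renew at $j$. Then some defect of some marked word at $j$ is nonzero for all $\alpha\in(0,1)$ outside a set with no accumulation point in $[0,1)$.
\end{lem}

\begin{lem}\label{lem:div}
Let $\alpha\in(0,1)$, and suppose that a marked word at $j$ has a nonzero defect. Then there is a problem of type $\{j\}$, with a continuously differentiable objective, on which the exact Algorithm~\ref{alg:main} with $\beta=1$ and $S_i=0$ satisfies
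\begin{equation}\label{eq:div}
\sup_{z^0}\ \Prob\big(\|x^t\|\to\infty\big)=1 .
\end{equation}
\end{lem}

The lemmas lead to two theorems.

\begin{thm}[Main Theorem]\label{thm:main}
Let $\N\neq\emptyset$, and run the exact Algorithm~\ref{alg:main} in an order $(i_t)$.
\begin{enumerate}
\item[(i)] Suppose that the order is reversible, that it renews at every $j\in\N$, and that its runs of letters from $\Q$ have bounded length. Then there is $\alpha_0>0$, depending only on $\N$ and the law of the order, with the following property. For all $\alpha\in(0,\alpha_0]$, $\beta>0$, $S_i\succeq0$, all problems of type $\N$ and all initial points, the iterates converge almost surely to a KKT point.
\item[(ii)] Suppose that the order is not reversible, or that it fails to renew at some $j\in\N$. Then for all but finitely many $\alpha>0$ there is a problem of type $\N$ for which \eqref{eq:div} holds with $\beta=1$ and $S_i=0$. Its objective is continuously differentiable and has at most one non-quadratic block.
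\end{enumerate}
\end{thm}

Part (ii) holds for any other $\beta$ after multiplying $\theta$ by $\beta$. Since the supremum in \eqref{eq:div} equals one, it also holds conditionally on any event of positive probability, such as a prescribed starting phase.

\begin{thm}[Convergence Rates]\label{thm:rate}
Let the schedule be $\N$-balanced, where $\N$ may be empty, and let $0<\alpha\le\alpha_0$. The exact method converges almost surely to a KKT point. With or without sampled blocks, let $\bar x_t$ be the average of the points $x$ at which the first $t$ multiplier steps are taken, and let
\[
\mathcal D=\|z^0-z^*\|_R^2+\operatorname{gap}(x^0)+t\eta N^2 .
\]
Then
\[
\E\operatorname{gap}(\bar x_t)\le\frac{C_\alpha\mathcal D}{t},\qquad \E\|A\bar x_t-b\|^2\le\frac{C_\alpha\mathcal D}{\beta t^2}.
\]
Hence $\E\big[|\theta(\bar x_t)-\theta(x^*)|+\|A\bar x_t-b\|\big]$ is $O(1/t)$ for the exact method. It is $O(1/\sqrt t)$ with sampled blocks if $\eta$ is chosen proportional to $t^{-1/2}$. These conclusions apply to every order in Theorem~\ref{thm:main}(i).
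\end{thm}

\section{Examples}\label{sec:ex}

We say that an order \emph{works} if it falls under Theorem~\ref{thm:main}(i), and that it \emph{fails} if it falls under (ii).

\subsection{Periodic Orders}

A periodic order renews at $j$ exactly when $j$ occurs once per minimal period. It is reversible exactly when some reflection of the cycle preserves it. That reflection must fix the position of every $j\in\N$, and it has at most two fixed positions. So for $\N\neq\emptyset$ a periodic order works if and only if its cycle has the form
\[
j,\ u_1,\dots,u_k,\ j',\ u_k,\dots,u_1,
\]
where $\N\subseteq\{j,j'\}$ and each block of $\N$ occurs once. For $k=0$ this is two-block SCPRSM. For $k\ge1$ it is a double sweep. The double sweep $1,2,3,2$ fails as soon as block $2$ is allowed to be non-quadratic, even when blocks $1$ and $3$ have zero objective.

\subsection{Random Permutations with Nonsmooth Blocks}

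Let $n\ge3$. In each sweep, update block $1$ and then the other blocks in a fresh uniformly random permutation. This order is reversible and renews at $1$, so it works for $\N=\{1\}$. It visits each block once per sweep, about half as often as a double sweep. It does not renew at any $j\ne1$, because the past reveals whether $j$ ends the sweep. So it fails for every other nonempty $\N$.

Now consider a regression model with sparse effects, group-sparse effects, outliers and several ridge terms:
\[
\min\ \mu_1\|x_1\|_1+\mu_2\sum_{k}\|x_{2,k}\|_2+\mu_3\|x_3\|_1+\sum_{i=4}^n\frac{\mu_i}2\|x_i\|^2\quad\text{s.t.}\quad\sum_{i=1}^nA_ix_i=b .
\]
Here $|\N|=3$, so no periodic order works for this type. The following order does. After each nonsmooth block, sweep the ridge blocks in a fresh uniformly random permutation, and then move to one of the other two nonsmooth blocks by a fair coin.

\subsection{Random Walks}

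An order that renews at every block is a Markov chain. So when $\N=\{1,\dots,n\}$, the orders that work are the random walks on connected weighted undirected graphs, and no other stationary ergodic order does.

The non-backtracking walk on the complete graph with $n\ge4$ is reversible but renews nowhere. For small $\alpha$ it solves every quadratic problem, by Theorem~\ref{thm:rate} with $\N=\emptyset$. It fails for every nonempty $\N$. Thus the renewal condition is invisible on quadratic problems.

\section{Summary and future work}\label{sec:sum}

Two properties of the update order decide whether the direct multi-block Peaceman-Rachford method converges for small relaxation factors: reversibility, and renewal at the non-quadratic blocks.

We have not optimized $\alpha_0$. For particular orders the steps allowed in \cite{HLWY,STY,GXZ} are much larger than our proof gives, and the sharp threshold for a general order is open. We do not know whether the finite exceptional set in Theorem~\ref{thm:main}(ii) is always empty. Unbounded runs of quadratic updates, unequal relaxation factors as in \cite{GJH,NH}, and orders that depend on the iterates are also left for future work.

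\section{Appendix}

Symbols introduced inside a proof are local to that proof.

\subsection{Proof of Lemma \ref{lem:cell}}

Functions of $s$ are measured in $L^2(\mu)$. By irreducibility, $I-P$ is invertible on functions of mean zero, and its inverse has norm at most $C$.

\emph{Step 1: uniform solvability.} Use the unknown $\tilde m=(m_x,\alpha m_\lambda)$. Then
\[
d_\lambda(s)=-\mathbf 1\{i(s)=0\}\big(\tilde m_\lambda-\alpha A\chi_x(s)\big),\qquad
d_x(s)=E_{i(s)}\big(H\chi_x(s)-A^T\chi_\lambda(s)+m_x\big),
\]
where $E_0$ annihilates primal vectors. Consider the linear map $\mathcal L_\alpha:(\chi,\tilde m)\mapsto f=\chi-P(\chi-d)$ on pairs with $\E_\mu\chi=0$. It acts between spaces of equal dimension. It is also defined for $\alpha=0$, and $\|\mathcal L_\alpha-\mathcal L_0\|\le C\alpha$. We bound $\mathcal L_0^{-1}$.

Let $\alpha=0$. Averaging the $\lambda$-component gives $-\pi_0\tilde m_\lambda=\E_\mu f_\lambda$. Inverting $I-P$ then gives $\|\tilde m_\lambda\|+\|\chi_\lambda\|\le C\|f_\lambda\|$. Put $e=H\chi_x+m_x$ and $\hat d(s)=E_{i(s)}e(s)$. The $x$-component reads
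\begin{equation}\label{eq:xcell}
\chi_x-\hat f=P(\chi_x-\hat d),\qquad \hat f=f_x+P\big(E_{i(\cdot)}A^T\chi_\lambda\big),\qquad\|\hat f\|\le C\|f\| .
\end{equation}
The function $\varphi(y)=\frac12y^THy+\ip{m_x}{y}$ is convex, and $\nabla\varphi(\chi_x)=e$. By Jensen's inequality and $H_{ii}\preceq I$,
\[
\varphi(\chi_x)-\ip{e}{\hat f}\le\varphi(\chi_x-\hat f)\le P\big[\varphi(\chi_x-\hat d)\big]\le P\big[\varphi(\chi_x)-\tfrac12\|\hat d(\cdot)\|^2\big].
\]
Averaging gives
\begin{equation}\label{eq:energy}
\tfrac12\|\hat d\|^2\le\E_\mu\ip{e}{\hat f}.
\end{equation}
By \eqref{eq:xcell}, $\|\chi_x\|\le C(\|\hat d\|+\|\hat f\|)$. Every block is a label, so $\|m_x\|\le C(\|\hat d\|+\|\chi_x\|)$. Hence $\|e\|\le C(\|\hat d\|+\|\hat f\|)$, and \eqref{eq:energy} yields $\|\hat d\|\le C\|\hat f\|$. This proves $\|\mathcal L_0^{-1}\|\le C$. For $\alpha\le1/C$ it follows that $\mathcal L_\alpha$ is invertible and $\|\mathcal L_\alpha^{-1}-\mathcal L_0^{-1}\|\le C\alpha$. In particular $\|\Xi(s)\|\le C$ and $\|M_{xx}\|\le C$.

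Take $\alpha=0$ and $f=(\vartheta_x,0)$. Then $\chi_\lambda=0$, $\hat f=\vartheta_x$, $\E_\mu\hat d=\vartheta_x$ and $\E_\mu e=m_x$. So \eqref{eq:energy} gives $\ip{m_x}{\vartheta_x}\ge\frac12\|\vartheta_x\|^2$. For $\alpha\le1/C$ this remains true with $\frac14$ in place of $\frac12$.

\emph{Step 2: structure.} Averaging \eqref{eq:cell} gives $\E_\mu d=\vartheta$. The $\lambda$-component of this identity is (c). For $j\in\N$, only the state $s^{(j)}$ contributes to its $j$-th component, so $d(s^{(j)})=E_j\vartheta/\pi_j$. The $j$-th component of \eqref{eq:cell} is therefore $(I-P)\chi_j=(1-P\mathbf 1_{\{s^{(j)}\}}/\pi_j)\vartheta_j$. This proves (b).

\emph{Step 3: symmetry.} Replace the first equation of \eqref{eq:cell} by $\chi=qP(\chi-d)+\vartheta$. This square system is affine in $q$ and nonsingular at $q=1$. So its solution $m=M(q)\vartheta$ is rational in $q$, and $M(1)=M$.

Along the stationary chain put $\Pi_l=I-T_{i(s_l)}\HH$ and
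\[
U_k=\sum_{l=1}^k\Pi_1\cdots\Pi_{l-1}T_{i(s_l)}
=\sum_{r\ge1}\ \sum_{1\le l_1<\dots<l_r\le k}(-1)^{r-1}T_{i(s_{l_1})}\HH T_{i(s_{l_2})}\cdots\HH T_{i(s_{l_r})}.
\]
Then $\Pi_1\cdots\Pi_k=I-U_k\HH$. Transposing $U_k$ reverses the label sequence, so $\E U_k$ is symmetric. For small $q>0$, iterating the equation gives
\[
\chi(s)=\sum_{k\ge0}q^k\,\E\big[\Pi_1\cdots\Pi_k(\vartheta-qT_{i(s_{k+1})}m)\mid s_0=s\big].
\]
Put $\mathcal U=(1-q)\sum_{k\ge1}q^k\E U_k$. The condition $\E_\mu\chi=0$ becomes $(I-\mathcal U\HH)\vartheta=(1-q)\,\mathcal Um$. The matrix $\mathcal U=q\sum_i\pi_iT_i+O(q^2)$ is symmetric and invertible. Hence $M(q)=(\mathcal U^{-1}-\HH)/(1-q)$ is symmetric for small $q>0$. By rationality, $M(1)$ is symmetric. \qed

\subsection{Proof of Lemma \ref{lem:lyap}}

Consider one step $(s,z)\to(s^+,z^+)$ with $i=i(s^+)$, written as in \eqref{eq:step}. Put
\[
h=\|x\|_H,\qquad e=\|x^+-x\|,\qquad y=(y_l)_{l\in\Q},\quad y_l=(\HH z)_l .
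\]
Then $\|Ax\|\le h$, $\|Hx\|\le Ch$, and $\|A_l^T\lambda\|\le\|y\|+Ch$ for $l\in\Q$. In a multiplier step, $\|\Delta\|\le\alpha h$. We construct $V=V_1+V_2+V_3$, first for the exact method.

\emph{Step 1: the distance term.} Let $b_s(\vartheta,z)=\ip{\HH\Xi(s)\vartheta+M\vartheta}{z}$. If $\vartheta$ is known before the step, then \eqref{eq:step}, \eqref{eq:cell} and Lemma~\ref{lem:cell}(b) give
\begin{align}
\E_tb_{s^+}(\vartheta,z^+)-b_s(\vartheta,z)
&=\ip{(P\chi-\chi)(s)}{\HH z}-\E_t\ip{d(s^+)}{\HH z+p}\notag\\
&=-\ip{\vartheta}{\HH z}-\E_t\big[\ip{\vartheta_i}{p}/\pi_i\big].\label{eq:ident}
\end{align}
Let $Jz=(x,-\lambda)$, so that $\ip{Jz}{\HH z}=h^2$. Since $M$ is symmetric, $\ip{MJz}{z}=x^TM_{xx}x-\lambda^TM_{\lambda\lambda}\lambda$. Define
\[
V_1(s,z)=b_s(Jz,z)-\tfrac12\ip{MJz}{z}+\ip{\lambda}{M_{\lambda x}x}.
\]
Expanding, and using the symmetry of $M$ again,
\[
V_1(s^+,z^+)-V_1(s,z)=b_{s^+}(Jz,z^+)-b_s(Jz,z)+\mathcal R,
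\]
where
\[
\mathcal R=\begin{cases}
\ip{\Xi(s^+)\Delta}{\HH z^+}+\frac12\Delta^TM_{xx}\Delta+2\ip{\lambda}{M_{\lambda x}\Delta},&i\ge1,\\[2pt]
-\ip{\Xi(s^+)\Delta}{\HH z^+}-\frac12\Delta^TM_{\lambda\lambda}\Delta,&i=0 .
\end{cases}
\]
For $i\ge1$, Lemma~\ref{lem:cell}(a),(c) give
\[
\mathcal R\le\ip{\big((2\bar\Xi-\Xi(s^+))\Delta\big)_x}{A^T\lambda}+Ce(e+h).
\]
The blocks of $\Q$ contribute at most $Ce(\|y\|+h)$ to this inner product. By Lemma~\ref{lem:cell}(b), the blocks of $\N$ contribute $\kappa_i\ip{\Delta}{A_i^T\lambda}$. Here $\kappa_j=2\E_\mu[k_j(s)\mid i(s)=0]-k_j(s^{(j)})$ for $j\in\N$, and $\kappa_i=0$ otherwise. By \eqref{eq:step}, $A_i^T\lambda=p+(Hx)_i+\Delta$.

For $i=0$, the $\N$-blocks of $\Xi(s^+)\Delta$ vanish and $\|M_{\lambda\lambda}\|\le C/\alpha$. So $\mathcal R\le C\alpha h(h+\|y\|)$.

In both cases, for small $\alpha$, we get $\mathcal R\le\kappa_i\ip{p}{\Delta}+\frac14(h^2+\|y\|^2)+Ce^2$. With \eqref{eq:ident} for $\vartheta=Jz$, this gives
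\begin{equation}\label{eq:V1}
\E_tV_1^+-V_1\le-\tfrac34h^2+\tfrac14\|y\|^2+\E_t\big[\kappa_i\ip{p}{\Delta}-\ip{p}{x_i}/\pi_i+Ce^2\big].
\end{equation}
Terms that contain $p$ are zero when $i\notin\N$.

\emph{Step 2: the waiting-time term.} Let $\psi_l(s)$ be the expected number of steps from $s$ until label $l$ next occurs. Then $\E_t[\psi_l(s^+)\mathbf 1\{i\ne l\}]=\psi_l(s)-1$, and $\psi_j(s^{(j)})=1/\pi_j$ for $j\in\N$. Define
\[
V_2=\sum_{l\in\Q}\psi_l(s)\|y_l\|^2+\sum_{j\in\N}\psi_j(s)g_j(x_j).
\]
If $i=l\in\Q$, then $y_l^+=(H_{ll}-I)\Delta$, so $\|y_l^+\|\le e$. If $i\neq l$, then $\|y_l^+\|^2\le(1+\epsilon)\|y_l\|^2+C\|\Delta\|^2$, where $\epsilon=1/(2\max\psi_l)$. Therefore
\begin{equation}\label{eq:V2}
\E_tV_2^+-V_2\le-\tfrac12\|y\|^2-g(x)+C\alpha^2h^2+\E_t\big[\mathbf 1\{i\in\N\}g_i(x_i^+)/\pi_i+Ce^2\big].
\end{equation}

\emph{Step 3: the Lagrangian term.} For $i\in\N$, convexity and $g_i(0)=0$ give
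\begin{equation}\label{eq:cvx}
g_i(x_i^+)-g_i(x_i)\le\ip{p}{\Delta},\qquad g_i(x_i^+)\le\ip{p}{x_i^+}.
\end{equation}
For a constant $c\ge\max_j(\kappa_j+1/\pi_j)$ define
\[
V_3=\tfrac c2\ip{z}{\HH z}+\sum_{j\in\N}(c-\kappa_j-1/\pi_j)\,g_j(x_j).
\]
A primal step changes $\frac12\ip{z}{\HH z}$ by at most $-\ip{p}{\Delta}-\frac12e^2$. A multiplier step changes it by $\alpha\|Ax\|^2$. So the first inequality in \eqref{eq:cvx} gives
\begin{equation}\label{eq:V3}
V_3^+-V_3\le-(\kappa_i+1/\pi_i)\ip{p}{\Delta}-\tfrac c2e^2+c\alpha h^2 .
\end{equation}
Add \eqref{eq:V1}, \eqref{eq:V2} and \eqref{eq:V3}. The terms with $p$ and $g_i(x_i^+)$ sum to $(g_i(x_i^+)-\ip{p}{x_i^+})/\pi_i\le0$. Hence
\[
\E_tV^+-V\le-g(x)-\big(\tfrac34-C\alpha^2-c\alpha\big)h^2-\big(\tfrac c2-C\big)\E_te^2,
\]
with $C$ independent of $c$. For the lower bound, Lemma~\ref{lem:cell}(a),(c) give
\[
V_1\ge\tfrac18\|x\|^2+\frac{\|\lambda\|^2}{2\alpha\pi_0}-C(\|x\|+\|\lambda\|)(h+\|\lambda\|),
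\qquad \tfrac c2\ip{z}{\HH z}\ge\tfrac c4h^2-c\|\lambda\|^2 .
\]
Choose first $c$ large and then $\alpha_0$ small, both depending only on the schedule. Then the quadratic part $\mathcal V_s$ of $V$ is at least $\|z\|^2/16$, and
\[
\E_tV^+-V\le-g(x)-\tfrac12h^2-2\,\E_te^2 .
\]
The upper bounds on $\mathcal V_s$ and $c_j$ are immediate. The forms $\mathcal V_s$ are determined by $\HH$, $\alpha$ and the schedule, so they do not depend on $z^*$.

\emph{Step 4: sampled blocks.} Only \eqref{eq:cvx} changes. In the original coordinates, \eqref{eq:step} holds with $p\in G+\partial\phi_i(x_i^+)-p_i^*$. The function $f_i$ is $N$-Lipschitz on $\operatorname{dom}\theta_i$. So for $u\in\operatorname{dom}\theta_i$,
\[
g_i(x_i^+)-g_i(u)\le\ip{p}{x_i^+-u}+(N+\|G\|)\|x_i^+-x_i\|+\big[f_i(x_i)-f_i(u)-\ip{G}{x_i-u}\big].
\]
The bracket vanishes for $u=x_i$ and has nonpositive conditional mean for $u=x_i^*$. Since $R_i\succeq I/\eta$, the middle term is at most $(N+\|G\|)\sqrt\eta\,e$. Its total contribution to $\E_tV^+-V$ is therefore at most $\E_te^2+C\eta N^2$. \qed

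\subsection{Proof of Lemma \ref{lem:word}}

By \eqref{eq:Y}, the operator $Y$ on $\ell^\infty$ is analytic in $\alpha\in(0,1)$, and $\|Y-(1-\zeta)\|\le2\alpha$. So each defect is real-analytic on $(0,1)$ and continuous at $0$. It suffices to find a defect that is nonzero at $\alpha=0$.

Let $\alpha=0$, and write $\Prob_j=\Prob(\cdot\mid i_0=j)$. Then $-Y_{m,m-1}=D_{W_m}\zeta D_{W_{m-1}}$. Also $Z_m=D_{W_m}$ for $m\neq o$, and $Z_o=D_j-\tau(D_j-\sigma)+O(\tau^2)$. Put $U=(W_0,\dots,W_o)$ and $U'=(W_o,\dots,W_L)$. By stationarity,
\begin{align*}
b_W(0)&=-\Prob_j(W\text{ starts at time }0),\\
b_W'(0)&=\Prob_j(U\text{ ends at }0,\ U'\text{ starts at }0)
-\Prob_j(U\text{ ends at the previous visit to }j,\ U'\text{ starts at }0).
\end{align*}
Suppose that all defects vanish.

Then every marked word has the same probability as its reverse. An occurrence of an arbitrary word extends uniquely to the second $j$ on its left and the second $j$ on its right. Summing over these extensions shows that every word has the same probability as its reverse. So the order is reversible.

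Under $\Prob_j$, the excursions between consecutive visits to $j$ form a stationary ergodic sequence, because a transformation induced by an ergodic one is ergodic. Let $\mathsf A$ be an event that prescribes the last few excursions before time $0$. Let $\mathsf B$ prescribe the first few after time $0$. Let $\mathsf A^{(k)}$ be $\mathsf A$ moved $k$ excursions into the past. The equations $b_W'(0)=0$ say that
\[
\Prob_j(\mathsf A\cap\mathsf B)=\Prob_j(\mathsf A^{(1)}\cap\mathsf B).
\]
Each $\mathsf A^{(k)}$ is a countable disjoint union of events of the same kind as $\mathsf A$. By induction, $\Prob_j(\mathsf A\cap\mathsf B)=\Prob_j(\mathsf A^{(k)}\cap\mathsf B)$ for all $k$. Averaging over $k$ and using ergodicity gives $\Prob_j(\mathsf A\cap\mathsf B)=\Prob_j(\mathsf A)\Prob_j(\mathsf B)$. So the order renews at $j$. Both properties hold, contrary to the hypothesis. \qed

\subsection{Proof of Lemma \ref{lem:div}}

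We place a slow primal-dual oscillation $(v,\ell)$ in block $j$. The constraint matrices make the mean speed of $v$ depend on $b_W$, and a nonzero defect then feeds the oscillation. Its period grows with its amplitude, so the ergodic theorem applies without any rate.

\emph{Step 1: the constraint matrices.} For small $\varepsilon>0$, take unit vectors $a_0,\dots,a_L\in\R^{L+1}$ with $\ip{a_m}{a_{m+1}}=\varepsilon$ and all other pairs orthogonal. Vectors that carry the same letter of $W$ are orthonormal. Put
\[
\mathcal X_i=\{a_m:\ W_m=i,\ m\notin\{0,o,L\}\}^\perp .
\]
The constraint space is $\R^{L+1}\times\R^d$, and $b=0$. A block $i\ne j$ ranges over $\mathcal X_i\times\{0\}$ and has zero objective. Block $j$ is $(y,q)\in\mathcal X_j\times\R^d$. Each $A_i$ is the inclusion map, so $R_i=I$. The objective is
\[
\theta_j(y,q)=F(v,q,u),\qquad v=\Gamma\begin{pmatrix}\ip{a_0}{y}\\ \ip{a_L}{y}\end{pmatrix}\in\R^d,\qquad u=\ip{a_o}{y}.
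\]
The dimension $d\in\{1,2\}$, the $d\times2$ matrix $\Gamma$ and the differentiable convex function $F$ are chosen below. We start from $x=0$ and $\lambda=(0,\ell_0)$.

Let $r_t$ be the $\R^{L+1}$-part of $Ax$ after the $t$-th block update. Let $\lambda_t$ be the same part of the multiplier used in that update, and put $w_t=\lambda_t-r_t$. Extend these sequences by zero to $t\le0$. Since $\lambda_{t+1}=(1-\alpha)\lambda_t+\alpha w_t$, we have
\begin{equation}\label{eq:rY}
(1-\zeta)r=-Yw .
\end{equation}
The optimality conditions say that $w=\sum_ma_m\omega^m$, where the scalar sequence $\omega^m$ is supported on the visits to $W_m$. At visits to $j$ they also give
\begin{equation}\label{eq:optj}
(\omega^0,\omega^L)^T=\Gamma^Tf,\qquad (f,\ell,\omega)=\nabla F(v,q,u),\qquad\omega:=\omega^o,
\end{equation}
where $\ell$ is the $\R^d$-part of $\lambda-Ax$.

Pair \eqref{eq:rY} with $a_m$ at the visits to $W_m$. For a constant $\tau$, write $u=\tau\omega+e$ at the visits to $j$. For $0<m<L$ we obtain
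\begin{equation}\label{eq:tri}
Z_m^{-1}\omega^m+\varepsilon Y_{m,m-1}\omega^{m-1}+\varepsilon Y_{m,m+1}\omega^{m+1}=-\mathbf 1\{m=o\}(D_j-\sigma)e .
\end{equation}
For $m=0$ and $m=L$ we obtain
\[
(D_j-\sigma)v=-\Gamma\begin{pmatrix}Y_{0,0}\omega^0+\varepsilon Y_{0,1}\omega^1\\ Y_{L,L}\omega^L+\varepsilon Y_{L,L-1}\omega^{L-1}\end{pmatrix}.
\]

Let $n(s,t)$ be the number of visits to $j$ in $(s,t]$. Give random causal kernels the submultiplicative norm
\[
\|\mathcal T\|_\rho=\operatorname*{ess\,sup}\ \sup_t\sum_{s\le t}\rho^{-n(s,t)}|\mathcal T_{ts}| .
\]
Both $\zeta$ and $\sigma$ have norm at most $1/\rho$. Fix $\rho<1$ so close to $1$ that $\|Y\|_\rho<\infty$ and $\|D_iYD_i-D_i\|_\rho<1$. For small $|\varepsilon|$ and $|\tau|$, a Neumann series solves \eqref{eq:tri} in this norm.

Let $\dots<t_0\le0<t_1<\cdots$ be the visits to $j$, and from now on index sequences by these visits. We have shown that
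\begin{equation}\label{eq:io}
v_k-v_{k-1}=-\big(\Gamma\mathcal B(\tau)\Gamma^Tf\big)_k+\big(\mathcal E_1(\tau)e\big)_k,\qquad
\omega=\mathcal E_2(\tau)f+\mathcal E_3(\tau)e .
\end{equation}
These kernels are stationary functions of the order, have finite norm, and are jointly analytic in $(\varepsilon,\tau)$. The kernels $\mathcal B$ and $\mathcal E_3$ do not depend on $\Gamma$.

Let $B(\tau)=\E[(\mathcal B(\tau)\mathbf 1)_0\mid i_0=j]$, a $2\times2$ matrix. In the Neumann series, the only shortest path between positions $0$ and $L$ is the straight one. Hence
\[
B_{21}(\tau)=\varepsilon^Lb_W(\tau)+O(\varepsilon^{L+1}),\qquad
B_{12}(\tau)=\varepsilon^Lb_{\bar W}(\tau)+O(\varepsilon^{L+1}),
\]
and these expansions may be differentiated in $\tau$. Also $B(\tau)=b_0I+O(\varepsilon)$, where $b_0=\E[(D_jYD_j\mathbf 1)_0\mid i_0=j]\ge1$.

Fix $\varepsilon$ so small that $B(0)$ has positive definite symmetric part, and that $B(0)\neq B(0)^T$ or $B'(0)\ne0$. Below, $\tau_0>0$ is small enough that \eqref{eq:io} holds for $\tau\in[0,2\tau_0]$, that the symmetric part stays positive definite there, and that $3\tau_0\|\mathcal E_3(0)\|_\rho\le1$.

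\emph{Step 2: an unstable averaged field.} Write $p=(v,\ell)$ and $\bar\alpha=\alpha/\Prob(i_0=j)$. We choose $d,\Gamma,\tau_0$ and two functions $\varphi,\Phi$ that are smooth for $p\neq0$ and homogeneous of degrees $0$ and $2$. They will satisfy $|\varphi|\le\tau_0/2$ and $\Phi(0,\ell)\ge0$. With $G(p)=\Gamma B(\tau_0+\varphi(p))\Gamma^T$, they will also satisfy
\begin{equation}\label{eq:chet}
\ip{\nabla\Phi(p)}{X_0(p)}>0\quad\text{for }p\ne0,\qquad X_0(p)=\big(G(p)\ell,\,-\bar\alpha v\big).
\end{equation}

\emph{Case A: $B(\tau)$ is not symmetric for some arbitrarily small $\tau>0$.} Let $\tau_0$ be such a value, and take $d=2$ and $\varphi=0$. Let $\Gamma$ be the inverse square root of the symmetric part of $B(\tau_0)$. Then $G=I+\gamma\Omega$, where $\gamma\neq0$ and $\Omega$ is the rotation by a right angle. For $\Phi=\frac2\gamma\ip{v}{\Omega\ell}-\ip{v}{\ell}$ we get $\ip{\nabla\Phi}{X_0}=\|\ell\|^2+\bar\alpha\|v\|^2$.

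\emph{Case B: $B(\tau)$ is symmetric for all small $\tau>0$.} Then $B'(0)$ is symmetric and nonzero. Take $d=1$, a row $\Gamma$ and a small $\tau_0$ with $\Gamma B'(\tau_0)\Gamma^T\ne0$. Let $\varphi=c_1v\ell/\|p\|^2$, where $c_1$ is small and has the sign of this derivative. With $G_0=\Gamma B(\tau_0)\Gamma^T>0$, put
\[
\Phi=\bar\alpha v^2+G_0\ell^2+c_2\,v\ell(\ell^2-v^2)/\|p\|^2 .
\]
Along $X_0$, the first two terms have derivative $2\bar\alpha v\ell\,(G(p)-G_0)$. This is nonnegative, and it vanishes only on the axes. The factor of $c_2$ has derivative $G_0\ell^2$ on the axis $v=0$ and $\bar\alpha v^2$ on the axis $\ell=0$. By compactness of the unit circle, \eqref{eq:chet} holds for small $c_2>0$.

\emph{Step 3: the convex function.} For small $\nu>0$ put
\[
K_0(p)=\|p\|^{-\nu}\big(\sqrt\nu\,(\|v\|^2-\|\ell\|^2)-\ip{v}{\ell}\big),\qquad
X(p)=\|p\|^\nu\big(-G(p)\nabla_vK_0,\ \bar\alpha\nabla_\ell K_0\big).
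\]
Differentiating $\|p\|^{-\nu}$ produces a factor $O(\nu)$. So for small $\nu$, both $\nabla^2_{vv}K_0$ and $-\nabla^2_{\ell\ell}K_0$ are at least $\sqrt\nu\|p\|^{-\nu}I$. The field $X$ is homogeneous of degree one, and $X\to X_0$ uniformly on the unit sphere as $\nu\to0$. Fix $\nu\in(0,\frac12)$ and $c_3>0$ such that the Hessian bounds hold and
\begin{equation}\label{eq:chet2}
\ip{\nabla\Phi(p)}{X(p)}\ge2c_3\|p\|^2 .
\end{equation}
For a large constant $\Lambda$ define
\[
K(p,\omega)=K_0(p)-\frac{\tau_0}2\omega^2-\Psi,\qquad
\Psi=\varphi(p)\frac{\|p\|^{2-\nu}}{2\Lambda}\cdot\frac{\xi^2}{1+\xi^2},\qquad \xi=\frac{\sqrt\Lambda\,\omega}{\|p\|^{1-\nu/2}},
\]
with $K_0=\Psi=0$ at $p=0$. Direct differentiation gives $\partial_\omega\Psi=\varphi\,\omega/(1+\xi^2)^2$ and $|\partial_\omega^2\Psi|\le\tau_0/2$. With $c$ independent of $\Lambda$, it also gives
\[
\|\nabla_p\Psi\|\le\frac c\Lambda\|p\|^{1-\nu}\min(1,\xi^2),\qquad
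\|\nabla_p^2\Psi\|\le\frac c\Lambda\|p\|^{-\nu},\qquad
\|\nabla_p\partial_\omega\Psi\|\le\frac c{\sqrt\Lambda}\|p\|^{-\nu/2}.
\]
So for large $\Lambda$ and $p\neq0$, the Hessian of $K$ is positive definite in $v$ and negative definite in $(\ell,\omega)$. The function $K$ is $C^1$ everywhere, and $K(0,\omega)=-\tau_0\omega^2/2$. Hence $K$ is convex in $v$ and strictly concave in $(\ell,\omega)$. Since $K\le K_0-\tau_0\omega^2/4$, it tends to $-\infty$ superlinearly in $(\ell,\omega)$, locally uniformly in $v$. Define
\[
F(v,q,u)=\max_{\ell,\omega}\ \big\{K(v,\ell,\omega)+\ip{\ell}{q}+\omega u\big\}.
\]
This function is finite and convex, and the maximizer is unique. By Danskin's theorem, $F$ is $C^1$ with gradient $(\nabla_vK,\ell,\omega)$ evaluated at the maximizer. In particular $\nabla F(0)=0$, so the origin is a KKT point. For $k\ge1$, condition \eqref{eq:optj} becomes
\[
(f_k,-q_k,-u_k)=\nabla K(p_k,\omega_k).
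\]
For $k\le0$ we set $f_k,q_k,u_k,\omega_k$ equal to zero, and $p_0=(0,\ell_0)$.

The problem is now fixed, and constants may depend on it. The derivative bounds give
\begin{equation}\label{eq:crude}
\|(f_k,q_k)\|\le c_4\|p_k\|^{1-\nu},\qquad|u_k|\le\tfrac32\tau_0|\omega_k| .
\end{equation}
If $k\geq1$ and $\omega_k=O(\|p_k\|^{1-\nu})$, then $\xi^2=O(\|p_k\|^{-\nu})$, and they give
\begin{equation}\label{eq:fine}
(f_k,-q_k)=\nabla K_0(p_k)+O(\|p_k\|^{1-2\nu}),\qquad
u_k=(\tau_0+\varphi(p_k))\omega_k+O(\|p_k\|^{1-2\nu}).
\end{equation}

\emph{Step 4: one window.} For a sequence $f$, let $[f]_k=\sup_{l\le k}\rho^{k-l}\|f_l\|$. Then $[\mathcal Tf]_k\le\|\mathcal T\|_\rho[f]_k$. Apply \eqref{eq:io} with $\tau=0$, so that $e=u$. By \eqref{eq:crude} and the choice of $\tau_0$, we get $[\omega]_k\le c[f]_k+\frac12[\omega]_k$. Hence
\begin{equation}\label{eq:apriori}
[\omega]_k+[u]_k+\|v_k-v_{k-1}\|\le c\,[f]_k .
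\end{equation}
Only block $j$ changes the $\R^d$-part $q$ of the residual. With $\alpha_k=\alpha(t_k-t_{k-1})$, this gives
\begin{equation}\label{eq:ell}
\ell_k-\ell_{k-1}=-\alpha_kq_{k-1}-q_k+q_{k-1}.
\end{equation}

Let $\delta>0$ be small. The constants in this step do not depend on $\delta$. Call a window $(k,k+h]$ \emph{good} if the following hold:
\begin{itemize}
\item $\alpha_{k+1}\le\delta h$;
\item the average of $\alpha_l$ over the window is within $\delta$ of $\bar\alpha$;
\item for all $\tau\in[0,2\tau_0]$, the average of $(\mathcal B(\tau)\mathbf 1)_l$ over the window is within $\delta$ of $B(\tau)$.
\end{itemize}

\emph{Claim.} Let $R=\|p_k\|$ and $h=\lceil\delta R^\nu\rceil$. Suppose that $R^\nu\ge\delta^{-2}$, that $(k,k+h]$ is good, and that
\begin{equation}\label{eq:hyp}
[(f,q)]_k\le4c_4\|p_k\|^{1-\nu}.
\end{equation}
Then $\|p_l-p_k\|\le R/2$ throughout the window, \eqref{eq:hyp} holds at $k+h$, and
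\begin{equation}\label{eq:gain}
\Phi(p_{k+h})\ge\Phi(p_k)+c_3\delta R^2 .
\end{equation}

To prove the claim, let $\hat R=\max_{k\le l\le k+h}\|p_l\|$. By \eqref{eq:crude} and \eqref{eq:hyp}, $[(f,q)]_l\le4c_4\hat R^{1-\nu}$ in the window. So \eqref{eq:apriori} and \eqref{eq:ell} give
\[
\|p_l-p_k\|\le ch\hat R^{1-\nu}\le2c\delta\hat R .
\]
For small $\delta$ it follows that $\hat R\le2R$ and $\|p_l-p_k\|=O(\delta R)\le R/2$. Since $h\ge1/\delta$, we may assume $\rho^h\le\frac12$. Then $[(f,q)]_{k+h}\le2c_4R^{1-\nu}$, which implies \eqref{eq:hyp} at $k+h$.

By \eqref{eq:apriori}, the estimate \eqref{eq:fine} applies throughout the window. Use \eqref{eq:io} with $\tau=\tau_0+\varphi(p_k)$. In the window,
\[
(f_l,-q_l)=\nabla K_0(p_k)+O(\delta R^{1-\nu}),\qquad e_l=O(\delta R^{1-\nu}).
\]
Earlier terms are controlled by \eqref{eq:hyp} and \eqref{eq:apriori}. Thus
\[
[f-\nabla_vK_0(p_k)]_l+[e]_l=O\big((\delta+\rho^{l-k})R^{1-\nu}\big).
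\]
Sum \eqref{eq:io} and \eqref{eq:ell} over the window, and use that it is good and that $\delta h\ge1$. This yields
\[
p_{k+h}-p_k=hR^{-\nu}\big(X(p_k)+O(\delta R)\big),\qquad\delta\le hR^{-\nu}\le2\delta .
\]
The Hessian of $\Phi$ is bounded. So Taylor's formula and \eqref{eq:chet2} give \eqref{eq:gain} for small $\delta$. Fix such a $\delta$.

\emph{Step 5: all windows.} Put $k_0=0$, $R_m=\|p_{k_m}\|$, $h_m=\lceil\delta R_m^\nu\rceil$ and $k_{m+1}=k_m+h_m$. At $k_0$, \eqref{eq:hyp} holds and $\Phi(p_0)\ge0$. Let $\Phi\le c_5\|p\|^2$ and $\varkappa=1+c_3\delta/c_5$.

Suppose that the claim applies to the first $m$ windows. By \eqref{eq:gain}, $\Phi$ grows by at least the factor $\varkappa$ in each of them. So for $l<m$,
\[
c_3\delta R_l^2\le\Phi(p_{k_{l+1}})\le\varkappa^{-(m-1-l)}c_5R_m^2 .
\]
Hence $R_m\ge c_6R_0$ and $k_m=\sum_{l<m}h_l\le c_7h_m$. The constants $c_6,c_7>0$ do not depend on $m$ or $R_0$.

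Let $\mathsf G(h^*)$ be the event that every window $(k,k+h]$ with $h\ge h^*$ and $0\le k\le c_7h$ is good. By the ergodic theorem, almost surely
\[
\sum_{l=1}^k\alpha_l=k\bar\alpha+o(k),\qquad\sum_{l=1}^k(\mathcal B(\tau)\mathbf 1)_l=kB(\tau)+o(k).
\]
The second relation is uniform in $\tau$, because the summands are uniformly Lipschitz in $\tau$. It follows that $\Prob(\mathsf G(h^*))\to1$ as $h^*\to\infty$.

Given $h^*$, choose $R_0=\|\ell_0\|$ so large that $(\min(1,c_6)R_0)^\nu\ge\max(\delta^{-2},h^*/\delta)$. On $\mathsf G(h^*)$, induction shows that the claim applies to every window. So $\Phi(p_{k_m})\to\infty$ and $\|p_k\|\to\infty$. Finally, $p_k=(v_k,\nabla_qF(v_k,q_k,u_k))$ is a continuous function of block $j$, and this block is constant between visits. Hence $\|x^t\|\to\infty$ on $\mathsf G(h^*)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

(i) Let $s_t$ be the word formed by the letters from the last visit to $\N$ up to time $t$, both ends included. There are finitely many such words of positive probability. By renewal, $(s_t)$ is a Markov chain, and by ergodicity it is irreducible. Label each word by its last letter. Then $j\in\N$ labels only the one-letter word $(j)$. After each state insert a copy of it with label $0$. The resulting schedule runs Algorithm~\ref{alg:main}. Its stationary label sequence is the order interlaced with zeros, so it is reversible. Thus the schedule is $\N$-balanced, and Theorem~\ref{thm:rate}, proved below, applies.

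(ii) Choose $j\in\N$ for which the hypothesis of Lemma~\ref{lem:word} holds. Lemmas~\ref{lem:word} and \ref{lem:div} settle all $\alpha\in(0,1)$ outside a set that can accumulate only at $1$. It remains to treat all $\alpha>1-\epsilon$, for some $\epsilon>0$.

For $n=2$ the only order is the alternation, which is reversible and renews at both blocks. So $n\ge3$, and some block $i$ has frequency at most $1/3$. Its return time $T$ is at least $2$ and has mean at least $3$. Hence $T\ge3$ with some probability $\varpi>0$.

Take scalar blocks, and minimize $\frac12\sum_{l\neq i}x_l^2$ subject to $x_i=0$. This problem is of every type. A visit to $i$ sets $x_i=\lambda$, so $x_i$ is multiplied by $1-\alpha T$ from one visit to the next. For $\alpha>1/2$,
\[
\E\log|1-\alpha T|\ge(1-\varpi)\log(2\alpha-1)+\varpi\log(3\alpha-1).
\]
The right side is increasing in $\alpha$ and positive at $\alpha=1$. So for all $\alpha>1-\epsilon$ and $\lambda^0\neq0$, the ergodic theorem gives $|x_i^t|\to\infty$ almost surely. \qed

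\subsection{Proof of Theorem \ref{thm:rate}}

\emph{Rates.} Let $\tau_t$ be the time of the $t$-th multiplier step. It is a stopping time with $\E\tau_t\le Ct$. Sum the inequality of Lemma~\ref{lem:lyap} up to $\min(\tau_t,k)$ and let $k\to\infty$. By Fatou's lemma, in normalized coordinates,
\[
\tfrac1{16}\E\|z^{\tau_t}\|^2+\E\sum_{k<\tau_t}\Big(g(x^k)+\tfrac12\|x^k\|_H^2\Big)\le V(s_0,z^0)+Ct\eta N^2\le C_\alpha\mathcal D .
\]
The $k$-th summand is at least $\operatorname{gap}(x^k)$, and $\bar x_t$ is the average of the points $x^{\tau_l-1}$ with $l\le t$. Convexity of the gap gives the first bound. In the original coordinates,
\[
A\bar x_t-b=\frac{\lambda^0-\lambda^{\tau_t}}{\alpha\beta t},
\]
which gives the second. Finally,
\[
|\theta(\bar x_t)-\theta(x^*)|\le\operatorname{gap}(\bar x_t)+\|\lambda^*\|\,\|A\bar x_t-b\| .
\]
The stated rates follow, because $\mathcal D=O(1)$ for the exact method and $\mathcal D=O(1+1/\eta+t\eta)$ with sampled blocks.

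\emph{Almost sure convergence.} We follow the stochastic quasi-Fej\'er argument of \cite{CP}. For the exact method, $V(s_t,z^t)$ is a nonnegative supermartingale. So almost surely it converges, $(z^t)$ is bounded, and the terms subtracted in Lemma~\ref{lem:lyap} are summable. In particular $g(x^t)\to0$, $Ax^t-b\to0$ and $z^{t+1}-z^t\to0$.

Some fixed finite path of the chain contains all labels, and it is traversed infinitely often. Along a subsequence of these traversals the iterates converge to a point $\bar z$. Pass to the limit in \eqref{eq:step} for each block. Since the graphs of the $\partial g_j$ are closed, $\bar z$ is a KKT point.

Apply Lemma~\ref{lem:lyap} to each point $z^\circ$ of a countable dense subset of the KKT set. Almost surely, $\mathcal V_{s_t}(z^t-z^\circ)$ converges for all these points. These functions of $z^\circ$ are locally Lipschitz, uniformly in $t$. So they converge for every KKT point. For $z^\circ=\bar z$ the limit is $0$, and therefore $z^t\to\bar z$. \qed

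\end{document}
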